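# Expected Ratios versus Ratios of Expectations: Sharp Guarantees for Soft Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft cluster assignment can be scored by the expected cut-to-volume ratio of a random cluster, or by the expected cut divided by the expected volume. Probabilistic cuts target the first quantity, while the usual soft loss is the second. We ask when the second controls the first. If vertex sizes are any concave function of the degrees, the expected ratio is at most twice the ratio of expectations, however heterogeneous the graph. The constant is optimal, and a finite constant exists only for size functions that are concave up to a constant factor. For Normalized Cut, we deduce that the soft loss has integrality gap exactly 2 for every number of clusters $k\ge2$. At stationary points whose soft conductances $\sigma_\ell$ are small, independent rounding adds at most $(1+o(1))\sum_\ell\sigma_\ell^3$ to the loss, and no rounding improves on this in general.

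## 1 Introduction

Differentiable graph partitioning replaces cluster indicators by probabilities. For Normalized Cut (NCut; Shi and Malik, 2000), the common approach substitutes these probabilities into the numerator and the denominator separately (Xia and Kulis, 2017; Tang et al., 2018; Nazi et al., 2019). The resulting *soft loss* is cheap to evaluate, but it differs from the expected cost of a sampled partition.

Ghriss and Monteleoni (2025) and Ghriss (2026) study the expected cost itself. For Ratio Cut (RCut), a multiple of the soft loss is an upper bound. For NCut and other unequal vertex sizes, Ghriss (2026) instead bins the vertices and multiplies hypergeometric envelopes. Unequal sizes do pose a real difficulty. A very large vertex of small probability can dominate the expected volume while being absent from most samples.

This raises a question that, to our knowledge, has not been asked: *for which vertex sizes is the soft loss already an envelope for the expected cut, and how much is lost by rounding it?* The answer depends on the relation between sizes and edge weights, which is discarded when the reciprocal volume is bounded one edge at a time.

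We prove the following:

- **A universal constant.** For all concave size functions, the expected cut is at most twice the soft loss. The factor is sharp, and concavity is necessary up to constants (Theorems 1 and 2).
- **The integrality gap.** Every soft assignment rounds to exactly $k$ nonempty clusters whose expected NCut is at most twice its soft loss. The gap equals 2 for every $k\ge2$ (Theorem 3).
- **Third-order accuracy.** At stationary points with small soft conductances, the rounding loss is at most cubic in those conductances, with sharp leading constant 1 (Theorem 4).
- **An envelope without bins.** A rational upper bound for NCut is exact on hard assignments and remains valid under negative dependence (Proposition 2). The binned envelope can overestimate a hard assignment by a factor $\Omega(n^{1-\delta})$ for any fixed $\delta>0$, whatever the binning.

## 2 Preliminaries

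We work on a graph $(V,E,W)$ with $n$ vertices. The matrix $W$ is symmetric and nonnegative with zero diagonal, and all degrees $d_i=\sum_jW_{ij}$ are positive. Sums over $ij\in E$ count each edge once.

A *size function* $f:(0,\infty)\to(0,\infty)$ assigns sizes $s_i=f(d_i)$. For $A\subseteq V$, put

$$
\operatorname{cut}(A)=\sum_{i\in A,\,j\notin A}W_{ij},\qquad \operatorname{vol}(A)=\sum_{i\in A}s_i,\qquad \varphi(A)=\frac{\operatorname{cut}(A)}{\operatorname{vol}(A)},
$$

with $\varphi(\emptyset)=0$. RCut corresponds to $f\equiv1$ and NCut to $f(d)=d$. A partition $(A_1,\dots,A_k)$ costs $\sum_\ell\varphi(A_\ell)$. We omit the customary factor $1/2$.

### 2.1 Probabilistic Relaxation

Let $p\in[0,1]^n\setminus\{0\}$ and $q_i=1-p_i$. Unless stated otherwise, $A$ contains each vertex $i$ independently with probability $p_i$. Define

$$
C=\mathbb E\operatorname{cut}(A)=\sum_{i,j}W_{ij}p_iq_j,\qquad M=\mathbb E\operatorname{vol}(A)=\sum_is_ip_i,\qquad \pi=\Pr(A=\emptyset).
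$$

We compare the *expected cut* and the *soft cut*,

$$
\Phi(p)=\mathbb E\,\varphi(A)\qquad\text{and}\qquad\sigma(p)=C/M .
$$

The comparison is known for equal sizes.

**Proposition 1 (PRCut bound, as stated in Ghriss, 2026).** *If $f\equiv1$, then $\Phi(p)\le2\sigma(p)$.*

For general sizes, Ghriss (2026) splits the vertices into bins. Bin $b$ has $n_b$ vertices, mean probability $\bar p_b$, and a representative $\beta_b>0$ no larger than any size in it. The resulting surrogate is

$$
U_{\rm H}(p)=\sum_{i,j}W_{ij}p_iq_j\prod_b\left[\int_0^1t^{s_i-1}\bigl(1-\bar p_b+\bar p_bt^{\beta_b}\bigr)^n\,dt\right]^{n_b/n},\tag{1}
$$

where each integral is a hypergeometric polynomial in $\bar p_b$. We use Proposition 1 and (1) only for comparison.

## 3 Proposed Method

We keep the whole cut inside the expectation and study how it varies with the volume. The main tool is the following inequality, proved in Appendix A.1.

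**Lemma 1 (Cut–volume covariance).** *If $f$ is concave, then for every graph and every $p\ne0$,*

$$
\sigma\operatorname{Var}(\operatorname{vol}A)-\operatorname{Cov}(\operatorname{cut}A,\operatorname{vol}A)\le\tfrac12CM .
$$

The variance term alone can be arbitrarily larger than $CM$. The lemma says that the covariance with the cut absorbs the excess.

Let $G(t)=\mathbb E\,t^{\operatorname{vol}A}=\prod_i(q_i+p_it^{s_i})$ for $t\in(0,1]$. Reweighting the law of $A$ by $t^{\operatorname{vol}A}/G(t)$ gives another product law, with marginals

$$
p_i(t)=\frac{p_it^{s_i}}{q_i+p_it^{s_i}}.
$$

Write $\sigma_t=\sigma(p(t))$. The expected cut is a weighted integral of these soft cuts, and Lemma 1 limits their growth as $t$ decreases (Appendix A.2).

**Lemma 2 (Monotone tilt).** *We have $\Phi(p)=\int_0^1\sigma_t\,G'(t)\,dt$. If $f$ is concave, then $t\mapsto\sigma_t\sqrt{G(t)}$ is nondecreasing.*

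**Theorem 1 (Soft envelope).** *If $f$ is concave, then for every graph and every $p\ne0$,*

$$
\boxed{\ \Phi(p)\le2\bigl(1-\sqrt\pi\bigr)\,\sigma(p)\le 2\sigma(p).\ }
$$

*Proof.* Lemma 2 gives $\sigma_t\le\sigma/\sqrt{G(t)}$. Since $G$ increases from $\pi$ to $1$, we get $\Phi\le\sigma\int_\pi^1g^{-1/2}\,dg$. ∎

The first inequality is attained for every $f$ and every $\pi\in(0,1)$ (Section 5). Besides RCut and NCut, the theorem covers regularized degrees $d+\tau$, capped degrees $\min(d,\tau)$, and the powers $d^\gamma$ with $0\le\gamma\le1$.

### 3.1 Admissible size functions

Let $K(f)\le\infty$ be the smallest constant such that $\Phi\le K(f)\,\sigma$ for all graphs and all $p\neq0$. Put

$$
\Lambda(f)=\sup_{x,y>0}\frac{f(x)}{f(y)\max(1,x/y)} .
$$

**Theorem 2 (Characterization).** *Every size function satisfies*

$$
\max\{2,\Lambda(f)/6\}\le K(f)\le4\Lambda(f).
$$

*Moreover, $K(f)$ is finite if and only if $f$ is within a constant factor of a positive concave function, and $K(f)=2$ when $f$ is concave.*

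The proof is in Appendix A.3. For $f(d)=d^\gamma$, the best constant is therefore $2$ when $\gamma\in[0,1]$ and infinite otherwise. RCut and NCut are the two endpoints of the admissible range.

### 3.2 The integrality gap

For the rest of Section 3, take $f(d)=d$ and $2\le k\le n$. Then $0\le1-\sigma(p)=p^\top Wp/d^\top p\le\max_ip_i$, so setting $\sigma(0)=1$ makes $\sigma$ continuous. The soft loss of a row-stochastic matrix $P\in[0,1]^{n\times k}$ is

$$
S(P)=\sum_{\ell=1}^k\sigma_\ell,\qquad\sigma_\ell=\sigma(P_{:,\ell}).
$$

Let $S^\star_k$ be its minimum, and let $\mathrm{OPT}_k$ be the least cost of a partition into exactly $k$ nonempty clusters.

To *round* $P$, first sample each label independently from its row. Then, while some cluster is empty, move into it any vertex from a cluster with at least two vertices.

**Theorem 3 (Integrality gap).** *Rounding any $P$ gives $k$ nonempty clusters of expected cost at most $2S(P)$. Hence*

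$$
S^\star_k\le\mathrm{OPT}_k\le2S^\star_k .
$$

*For every $k\ge2$, some graph has $\mathrm{OPT}_k=2S_k^\star>0$.*

*Proof.* For a column $p\ne0$ and an edge $ij$,

$$
p_iq_j+p_jq_i=\tfrac12(p_i+p_j)(q_i+q_j)+\tfrac12(p_i-p_j)^2\ge(p_i+p_j)\sqrt{q_iq_j}\ge(p_i+p_j)\sqrt\pi .
$$

Summing with weights $W_{ij}$ gives $\sigma\ge\sqrt\pi$. Theorem 1 then yields

$$
\Phi+2\pi\le2\sigma-2\sqrt\pi\,(\sigma-\sqrt\pi)\le2\sigma .
$$

The inequality $\Phi+2\pi\le2\sigma$ also holds for a zero column. Since $0\le\varphi\le1$, filling one empty cluster increases the cost by at most $2$. Summing over the columns proves the rounding bound.

Hard assignments are feasible for $S$, so $S_k^\star\le\mathrm{OPT}_k$. The equality case is in Section 5. ∎

### 3.3 Stationary points

Call $P$ *stationary* if its columns are nonzero and, for each $i$, the derivative $\partial S/\partial P_{i\ell}$ is the same for all $\ell$ with $P_{i\ell}>0$. Every local minimizer with nonzero columns is stationary.

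**Theorem 4 (Cubic rounding loss).** *Let $P$ be stationary, with $\sigma_\ell\le\varepsilon<1/3$ for all $\ell$. Then independent sampling almost surely leaves no cluster empty, and*

$$
\boxed{\ \mathbb E\sum_\ell\varphi(A_\ell)\le S(P)+\eta(\varepsilon)\sum_\ell\sigma_\ell^3,\ }
$$

*where $\eta(\varepsilon)=2(1-3\varepsilon)^{-2}-(1-3\varepsilon)^3=1+O(\varepsilon)$.*

*Conversely, for arbitrarily small $\varepsilon$ there are such points with $k=2$ and $\mathrm{OPT}_2>S(P)+\sum_\ell\sigma_\ell^3$.*

The constant does not depend on $n$, $k$, the degrees or the cluster volumes. Stationarity is essential, because without it the factor 2 persists at arbitrarily small conductance (Section 5).

In the proof (Appendix A.4), stationarity forces every vertex that can contribute to the rounding loss to be almost equally attached to two clusters. Its degree is then controlled by the cut between those clusters.

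Applying the theorem to a global minimizer gives the following.

**Corollary 1.** *If $S_k^\star<1/3$, then $\mathrm{OPT}_k\le S_k^\star+\eta(S_k^\star)\,(S_k^\star)^3$.*

### 3.4 An envelope that is exact on hard assignments

The bound $2\sigma$ loses a factor 2 on deterministic clusters. One extra statistic removes this loss and also allows some dependence.

Let $A$ have any law with marginals $p\ne0$, and define $C,M,\pi,\Phi,\sigma$ through expectations and probabilities under that law. Write $p_{ij}=\Pr(i,j\in A)$. Assume that for every edge $ij$ and every other vertex $l$,

$$
p_{ij}\le p_ip_j,\qquad\Pr(i,j,l\in A)\le p_{ij}\,p_l.\tag{2}
$$

Condition (2) holds under three-wise independence, and it follows from the definition of negative association (Joag-Dev and Proschan, 1983). Set

$$
N=M-C,\qquad\Gamma=2\sum_{i,j}W_{ij}\,p_{ij}\,d_iq_i,\qquad U=1-\frac{N^2}{NM+\Gamma},
$$

with $U=1$ when $N=0$.

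**Proposition 2 (Rational envelope).** *Under (2),*

$$
\Phi+\pi\le U\le\min\Bigl\{2\sigma-\sigma^2,\ \Bigl(1+\tfrac2M\max_id_ip_i\Bigr)\sigma\Bigr\}.
$$

*If $A$ is deterministic and nonempty, then $U=\varphi(A)$.*

See Appendix A.5 for the proof.

**Time complexity.** Under independence, $\sigma$, $U$ and their gradients require a constant number of products with $W$. All $k$ clusters can be handled in $O(k|E|)$ operations.

## 4 Related Work

**Probabilistic cuts.** The expected-ratio objective and its generating-function representation come from Ghriss and Monteleoni (2025) for RCut and from Ghriss (2026) for general sizes. Expressing reciprocal moments through generating functions is classical (Cressie et al., 1981), as is exponential tilting. The new ingredient in Lemma 2 is the monotonicity. For $f\equiv1$, Theorem 1 adds only the factor $1-\sqrt\pi$ to Proposition 1. Its main content concerns unequal sizes.

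**Soft losses.** Xia and Kulis (2017) and Tang et al. (2018) train segmentation networks with soft NCut. Nazi et al. (2019) present the quotient of expected cut and expected volume as the expected NCut. Shulman (2026) points out that the two quantities differ, and uses the same unit penalty for an empty soft class as we do. We know of no earlier universal comparison between them for NCut.

**Semidefinite affinities.** For a positive semidefinite affinity matrix, $S$ is concave, so a hard assignment minimizes it if empty clusters are allowed. This structure underlies kernel $k$-means and fractional programming methods (Dhillon et al., 2004; Chen et al., 2026). A nonzero $W$ with zero diagonal is never semidefinite. A diagonal shift restores semidefiniteness, but it changes the loss at fractional points. Theorems 3 and 4 concern the unshifted loss. Rangapuram et al. (2014) study tightness for a different relaxation, based on total variation.

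## 5 Extremal Examples

**One edge.** Take a single edge of weight $w$, with both probabilities equal to $x\in(0,1)$. Then

$$
\sigma=(1-x)\frac{w}{f(w)},\qquad\Phi=2x\sigma,\qquad\sqrt\pi=1-x .
$$

So the first inequality of Theorem 1 is an equality. As $x\to1$, we have $\Phi/\sigma\to2$ and $\sigma\to0$, for every $f$.

The remaining examples use NCut.

**A matching.** Take $k-1$ disjoint edges. A partition into $k$ nonempty clusters cuts some edge, so at most $k-2$ clusters contain a whole edge. Every other cluster costs $1$, and so $\mathrm{OPT}_k\ge2$.

Now give $k-2$ edges their own clusters, and split both ends of the last edge evenly between the two remaining labels. This assignment has $S(P)=\frac12+\frac12=1$. The upper bound in Theorem 3 forces $S_k^\star=1$ and $\mathrm{OPT}_k=2$.

**An odd path.** Take the unweighted path on $2r+1$ vertices, with $r\ge2$. Give the first $r$ vertices label 1 and the last $r$ label 2, and split the middle vertex evenly. This $P$ is stationary by symmetry, with $\sigma_1=\sigma_2=\sigma=1/(2r)$.

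The total volume is $4r$, so a bipartition cutting at least two edges costs at least $2/r=4\sigma$. A bipartition cutting one edge has two odd volumes. Therefore

$$
\mathrm{OPT}_2=\frac1{2r-1}+\frac1{2r+1}=\frac{2\sigma}{1-\sigma^2}>S(P)+\sigma_1^3+\sigma_2^3 .
$$

This proves the converse in Theorem 4.

**A clique with leaves.** Attach $L\ge1$ leaves to each vertex of an unweighted clique on $r\ge2$ vertices, and let $p$ be the indicator of the clique. Then $n=(L+1)r$, the clique vertices have degree $\Delta=r-1+L\le n$, and $\Phi=U=C/(r\Delta)$.

Each integral in (1) with $p_i=1$ is at least $1/(\Delta+n\beta_b)$. A bin containing a leaf has $\beta_b\le1$, so its integral is at least $1/(2n)$. The other bins have integrals at least $1/(2n\Delta)$, and their exponents sum to at most $1/(L+1)$. Thus, for every binning,

$$
\frac{U_{\rm H}(p)}{\Phi(p)}\ge\frac{\Delta^{L/(L+1)}}{2(L+1)} .
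$$

For fixed $L$, this is $\Omega(n^{L/(L+1)})$.

## 6 Conclusion

The ratio of expectations bounds the expected cut up to a constant precisely when the size function is concave up to a constant. For concave sizes, the best constant is 2. For NCut, the same factor also pays for repairing empty clusters, which determines the integrality gap. At stationary points with small conductances, the rounding loss falls to third order.

**Future directions.** It would be interesting to find the exact rounding loss between the regimes of Theorems 3 and 4, and to extend Lemma 1 to hypergraph cuts.

**Limitations.** We assume that the graph has no self-loops. The results compare objectives and give no algorithm for minimizing $S$ globally. Theorem 4 requires stationarity in $P$, which a restricted parametric model need not reach.

The comparison is also one-sided. For NCut on two disjoint edges of weights $1$ and $x^{-2}$, with probabilities $(1,1)$ and $(x,0)$, we have $\Phi\le x$ while $\sigma\to1$ as $x\to0$.

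## References

- Y. Chen, B. Huang, L. Zhao, C. Ding and K. Shen. Normalized cuts and data clustering via matrix fractional programming. arXiv:2610.36616, 2026.
- N. Cressie, A. S. Davis, J. L. Folks and G. E. Policello. The moment-generating function and negative integer moments. *The American Statistician*, 1981.
- I. Dhillon, Y. Guan and B. Kulis. Kernel k-means, spectral clustering and normalized cuts. *KDD*, 2004.
- A. Ghriss. Beyond spectral clustering: Probabilistic cuts for differentiable graph partitioning. *AISTATS*, 2026. arXiv:2511.02272.
- A. Ghriss and C. Monteleoni. Deep clustering via probabilistic ratio-cut optimization. *AISTATS*, 2025. arXiv:2502.03405.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.
- A. Nazi, W. Hang, A. Goldie, S. Ravi and A. Mirhoseini. GAP: Generalizable approximate graph partitioning framework. arXiv:1903.00614, 2019.
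- S. S. Rangapuram, P. K. Mudrakarta and M. Hein. Tight continuous relaxation of the balanced k-cut problem. *NeurIPS*, 2014.
- J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.
- Y. Shulman. Relational compression: A framework for relational fidelity in constrained representations. arXiv:2609.31816, 2026.
- M. Tang, A. Djelouah, F. Perazzi, Y. Boykov and C. Schroers. Normalized cut loss for weakly-supervised CNN segmentation. *CVPR*, 2018.
- X. Xia and B. Kulis. W-Net: A deep model for fully unsupervised image segmentation. arXiv:1711.08506, 2017.

## Appendix A: Proofs

### A.1 Cut–Volume Covariance: Proof of Lemma 1

**Reduction to capped degrees.** Fix $W$ and $p$, and regard

$$
\Psi(s)=C\,\frac{\operatorname{Var}(\operatorname{vol}A)}{M}-\operatorname{Cov}(\operatorname{cut}A,\operatorname{vol}A)-\frac{CM}2
$$

as a function of $s\in(0,\infty)^n$. We must show $\Psi\le0$. The first term is a nonnegative quadratic form divided by a positive linear form, and the other two terms are linear. Hence $\Psi$ is convex and homogeneous of degree one, so it is subadditive.

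A positive concave function on $(0,\infty)$ is nondecreasing and has $f(0^+)\ge0$. The polygon through the origin and the points $(d_i,f(d_i))$ therefore has nonnegative, nonincreasing slopes. On the set of degrees, $f$ is thus a finite positive combination of functions $\min(\cdot,\tau)$.

It suffices to treat $s_i=\min(d_i,\tau)$. Scaling $W$ and $\tau$ together, we may also assume $M=1$. Call $i$ *heavy* if $s_i=\tau$.

**An edge decomposition.** Put

$$
u_i=s_ip_i,\quad z_i=s_iq_i,\quad v_i=u_iz_i,\quad Q=\sum_iv_i,\quad c_{ij}=p_iq_j+p_jq_i .
$$

Then $\sum_iu_i=1$ and $Q=\operatorname{Var}(\operatorname{vol}A)$. By independence,

$$
\operatorname{Cov}(\operatorname{cut}A,\operatorname{vol}A)=\sum_iu_iq_i\sum_jW_{ij}(q_j-p_j).
$$

Consequently $\Psi=\sum_{ij\in E}W_{ij}T_{ij}$, where

$$
T_{ij}=u_iq_i(2p_j-1)+u_jq_j(2p_i-1)+c_{ij}\bigl(Q-\tfrac12\bigr).
$$

Define $y_i=p_i(Q-z_i)$ and

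$$
R_{ij}=2q_ip_j\bigl(u_i-\tfrac12\bigr)^2+2q_jp_i\bigl(u_j-\tfrac12\bigr)^2+2p_ip_j(Q-v_i-v_j)\ \ge0 .
$$

Expanding with $p_iv_i=q_iu_i^2$ and $p_iz_i=u_iq_i$ gives $T_{ij}=y_i+y_j-R_{ij}$. Also $\sum_is_iy_i=Q-Q=0$. Hence

$$
\Psi=\sum_i(d_i-s_i)\,y_i-\sum_{ij\in E}W_{ij}R_{ij}.\tag{3}
$$

For NCut the first sum vanishes, and the proof is complete. In general, we must control the excess degree of the heavy vertices.

**Two heavy endpoints.** If $i$ and $j$ are heavy, the first two terms of $T_{ij}$ sum to $\tau c_{ij}(p_i+p_j-1)=c_{ij}(u_i+u_j-\tau)$. Moreover, $Q=\sum_lu_l(s_l-u_l)\le\tau-u_i^2-u_j^2$. It follows that

$$
T_{ij}\le-c_{ij}\Bigl[\bigl(u_i-\tfrac12\bigr)^2+\bigl(u_j-\tfrac12\bigr)^2\Bigr]\le0,\qquad\text{so}\qquad R_{ij}\ge y_i+y_j.\tag{4}
$$

An edge of weight greater than $\tau$ has two heavy endpoints. Lowering its weight to $\tau$ preserves $s$ and, by (4), does not decrease $\Psi$. We may therefore assume $W_{ij}\le\tau$ for all edges.

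**One heavy endpoint.** Let $H$ be the set of heavy vertices with $y_i>0$. For $i\in H$, put $Q_i=Q-v_i$. This is positive because $Q>z_i\ge v_i$. We claim that for every $j\ne i$,

$$
R_{ij}\ge y_i\,(1-v_j/Q_i).\tag{5}
$$

Let $Q_{ij}=Q_i-v_j$ and $r=1-u_i-u_j\ge0$. Since $v_l\le\tau u_l$ for all $l$, we have $Q_i\le\tau(1-u_i)$ and $Q_{ij}\le\tau r$. The first bound gives

$$
Q-z_i=Q_i-(1-u_i)\tau q_i\le p_iQ_i .
$$

The right side of (5) is therefore at most $p_i^2Q_{ij}$. After dropping the first term of $R_{ij}$ and dividing by $p_i>0$, it suffices to prove

$$
(p_i-2p_j)\,Q_{ij}\le\tfrac12q_j(1-2u_j)^2 .
$$

This is immediate if $p_i\le2p_j$. Otherwise $q_j>1/2$ and $0<\tau(p_i-2p_j)\le u_i-u_j$, so

$$
(p_i-2p_j)\,Q_{ij}\le(u_i-u_j)\,r\le\tfrac14(u_i-u_j+r)^2=\tfrac14(1-2u_j)^2\le\tfrac12q_j(1-2u_j)^2 .
$$

This proves (5).

**Summation.** Use (4) on edges inside $H$, (5) on edges leaving $H$, and $R_{ij}\ge0$ on the others. Since $W_{ij}\le\tau$ and $\sum_{j\ne i}v_j=Q_i$,

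$$
\sum_{ij\in E}W_{ij}R_{ij}\ge\sum_{i\in H}y_i\sum_{j\ne i}W_{ij}\Bigl(1-\frac{v_j}{Q_i}\Bigr)\ge\sum_{i\in H}(d_i-\tau)\,y_i .
$$

Every $i\notin H$ has $(d_i-s_i)y_i\le0$. Equation (3) now gives $\Psi\le0$. ∎

### A.2 Monotone Tilt: Proof of Lemma 2

A subscript $t$ refers to the product law with marginals $p(t)\neq0$. Differentiating $G$ gives $tG'(t)=G(t)M_t$. Using $1/x=\int_0^1t^{x-1}dt$ for $x>0$, and $\operatorname{cut}(\emptyset)=0$, we obtain

$$
\Phi=\int_0^1\mathbb E\bigl[\operatorname{cut}(A)\,t^{\operatorname{vol}A}\bigr]\frac{dt}t=\int_0^1C_t\,G(t)\,\frac{dt}t=\int_0^1\sigma_t\,G'(t)\,dt .
$$

For any function $Z$ of $A$, we have $t\frac d{dt}\mathbb E_tZ=\operatorname{Cov}_t(Z,\operatorname{vol}A)$. Applying Lemma 1 at $p(t)$ yields

$$
t\,\frac{d\sigma_t}{dt}=\frac{\operatorname{Cov}_t(\operatorname{cut}A,\operatorname{vol}A)-\sigma_t\operatorname{Var}_t(\operatorname{vol}A)}{M_t}\ge-\frac{C_t}2=-\frac{\sigma_t}2\cdot\frac{tG'(t)}{G(t)} .
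$$

This is equivalent to $\frac d{dt}\bigl(\sigma_t\sqrt{G(t)}\bigr)\ge0$. ∎

### A.3 Characterization: Proof of Theorem 2

**Lower bounds.** The single edge of Section 5 gives $K(f)\ge2$. Together with Theorem 1, this gives $K(f)=2$ for concave $f$.

Next fix $x,y>0$, and put

$$
\lambda=\frac{f(x)}{f(y)\max(1,x/y)},\qquad a=\frac1{2\max(1,x/y)} .
$$

Take two disjoint edges of weights $y$ and $x$, with endpoint probabilities $(1,0)$ and $(a,0)$. With probability $1-a\ge1/2$, the cluster consists only of the vertex of probability one. Hence $\Phi\ge y/(2f(y))$.

On the other hand, $C=y+ax\le3y/2$ and $M\ge af(x)=\lambda f(y)/2$. Thus $\Phi/\sigma\ge\lambda/6$, and so $K(f)\ge\Lambda(f)/6$.

**Upper bound.** Suppose $\Lambda=\Lambda(f)$ is finite, and let $g(x)=\inf_{y>0}f(y)(1+x/y)$. This is an infimum of affine functions, so it is concave. The definition of $\Lambda$ and the choice $y=x$ give $f/\Lambda\le g\le2f$. Indicating the size function by a subscript, Theorem 1 gives

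$$
\Phi_f\le2\Phi_g\le4\sigma_g\le4\Lambda\,\sigma_f .
$$

**Equivalence.** If $K(f)$ is finite, then so is $\Lambda(f)$, and $f$ is within a constant factor of the concave function $g$. Conversely, if $f$ is within a constant factor of any positive concave function, the same comparison shows that $K(f)$ is finite. ∎

### A.4 Cubic Rounding Loss: Proof of Theorem 4

Let $C_\ell,M_\ell,\Phi_\ell$ refer to column $\ell$, and put $b_{i\ell}=(WP)_{i\ell}$. Then $\sum_\ell b_{i\ell}=d_i$ and $C_\ell=\sum_iP_{i\ell}(d_i-b_{i\ell})$. Stationarity provides numbers $\lambda_i$ such that

$$
2b_{i\ell}-(1-\sigma_\ell)d_i=\lambda_iM_\ell\qquad\text{whenever }P_{i\ell}>0.\tag{6}
$$

Set $\rho=1-3\varepsilon$ and $\kappa=\rho/(1-\varepsilon)$, so that $1-\kappa=2\varepsilon/(1-\varepsilon)$.

**Structure of the fractional rows.** If $\lambda_i>0$, then (6) gives $b_{i\ell}>(1-\varepsilon)d_i/2>d_i/3$ for every label in the support of row $i$. That support therefore has at most two labels.

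For $\ell\ne m$, let $F_{\ell m}$ be the set of vertices with $\lambda_i>0$ and support $\{\ell,m\}$. Adding the two equations (6) gives

$$
\lambda_i(M_\ell+M_m)\le(\sigma_\ell+\sigma_m)\,d_i\qquad(i\in F_{\ell m}).\tag{7}
$$

Whenever $0<P_{i\ell}<1$, we have $d_i-b_{i\ell}\ge(1-\varepsilon)d_i/2$. If $\lambda_i\le0$, this follows from (6). If $\lambda_i>0$, it follows from the lower bound on $b_{im}$ for the other label $m$. Therefore

$$
\sum_{i:\,0<P_{i\ell}<1}P_{i\ell}\,d_i\le\frac{2C_\ell}{1-\varepsilon}\le(1-\kappa)M_\ell .
$$

The vertices with $P_{i\ell}=1$ thus have total volume at least $\kappa M_\ell>0$. In particular, sampled clusters are almost surely nonempty.

For a pair $\ell\ne m$, define

$$
\omega_{ij}=W_{ij}(P_{i\ell}P_{jm}+P_{im}P_{j\ell}),\qquad\mu_i=\sum_j\omega_{ij},\qquad C_{\ell m}=\sum_{ij\in E}\omega_{ij}.
$$

We have $\omega_{ij}\le W_{ij}$, $\mu_i\le C_{\ell m}$, and $\sum_{m\ne\ell}C_{\ell m}=C_\ell$. For $i\in F_{\ell m}$, the number $\mu_i$ is a convex combination of $b_{i\ell}$ and $b_{im}$. Both exceed $(1-\varepsilon)d_i/2$, and their sum is at most $d_i$. Hence

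$$
\frac{2\mu_i}{1+\varepsilon}\le d_i\le\frac{2\mu_i}{1-\varepsilon}\le(1-\kappa)\min(M_\ell,M_m).\tag{8}
$$

**An exact expansion.** Fix a column $\ell$, denote it by $p$, and drop its index. Let $x$ be the indicator of $A$ and put $\xi=x-p$.

The polynomial $\operatorname{cut}A-\sigma\operatorname{vol}A=(1-\sigma)d^\top x-x^\top Wx$ vanishes at $x=p$. Expand it around $p$ and use (6), noting that $\xi_i=0$ almost surely when $p_i\in\{0,1\}$. Dividing by the volume and taking expectations gives

$$
\Phi-\sigma=M\sum_i\lambda_i\,\mathbb E\frac{-\xi_i}{\operatorname{vol}A}-2\sum_{ij\in E}W_{ij}\,\mathbb E\frac{\xi_i\xi_j}{\operatorname{vol}A}.\tag{9}
$$

Only fractional coordinates contribute. For such a coordinate, let $h_i=p_iq_id_i$ and $Y=\operatorname{vol}(A\setminus\{i\})\ge\kappa M$. Then

$$
0\le\mathbb E\frac{-\xi_i}{\operatorname{vol}A}=h_i\,\mathbb E\frac1{Y(Y+d_i)}\le\frac{h_i}{\kappa^2M^2}.
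$$

For distinct fractional coordinates $i,j$, let $Y'=\operatorname{vol}(A\setminus\{i,j\})\ge\kappa M$. Averaging over $x_i,x_j$ produces a second difference of the reciprocal. Jensen's inequality and $\mathbb EY'\le M$ give

$$
\mathbb E\frac{\xi_i\xi_j}{\operatorname{vol}A}=p_iq_ip_jq_j\int_0^{d_i}\!\!\int_0^{d_j}\mathbb E\frac2{(Y'+a+a')^3}\,da'\,da\ge\frac{2h_ih_j}{\bigl(M+\frac{d_i+d_j}2\bigr)^3}\ge0.
$$

If $i,j\in F_{\ell m}$, then (8) and $2-\kappa\le1/\kappa$ show that this is at least $2\kappa^3h_ih_j/M^3$.

For $i\in F_{\ell m}$, the value $h_i=P_{i\ell}P_{im}d_i$ is the same in both columns. Sum (9) over all columns, discard the remaining nonpositive terms, and apply (7). We obtain

$$
\sum_\ell(\Phi_\ell-\sigma_\ell)\le\sum_{\ell<m}\bigl(I_{\ell m}-J_{\ell m}\bigr),\tag{10}
$$

where

$$
I_{\ell m}=\frac{\sigma_\ell+\sigma_m}{\kappa^2M_\ell M_m}\sum_{i\in F_{\ell m}}h_id_i,\qquad
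J_{\ell m}=4\kappa^3\bigl(M_\ell^{-3}+M_m^{-3}\bigr)\sum_{\substack{ij\in E\\ i,j\in F_{\ell m}}}W_{ij}h_ih_j .
$$

**One pair of clusters.** If $F_{\ell m}$ is empty, both terms vanish. Otherwise $c=C_{\ell m}$ is positive. Put

$$
\alpha=c/C_\ell,\qquad\beta=c/C_m,\qquad B=\alpha\beta\,\sigma_\ell\sigma_m(\sigma_\ell+\sigma_m),\qquad D_r=\alpha^r\sigma_\ell^3+\beta^r\sigma_m^3 .
$$

Let $X_i=4P_{i\ell}P_{im}\mu_i/c\in[0,1]$ for $i\in F_{\ell m}$, and $X_i=0$ otherwise. Set $\theta=c^{-1}\sum_{ij\in E}\omega_{ij}X_iX_j\in[0,1]$. Since $X_i+X_j\le1+X_iX_j$,

$$
\sum_iX_i\mu_i=\sum_{ij\in E}\omega_{ij}(X_i+X_j)\le c\,(1+\theta).
$$

By (8), every $i\in F_{\ell m}$ satisfies

$$
h_id_i\le\frac{cX_i\mu_i}{(1-\varepsilon)^2},\qquad h_i\ge\frac{cX_i}{2(1+\varepsilon)} .
$$

Substitute these bounds, using $c/M_\ell=\alpha\sigma_\ell$, $c/M_m=\beta\sigma_m$ and $W_{ij}\ge\omega_{ij}$. This gives

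$$
I_{\ell m}\le\rho^{-2}(1+\theta)B,\qquad J_{\ell m}\ge\frac{\kappa^3}{(1+\varepsilon)^2}\,\theta D_3\ge\rho^3\theta D_3 .
$$

The AM–GM inequality with weights $\frac12,\frac16,\frac13$ yields

$$
2\alpha\beta\,\sigma_\ell^2\sigma_m\le\alpha\sigma_\ell^3+\tfrac13\alpha^3\sigma_\ell^3+\tfrac23\beta^3\sigma_m^3 .
$$

Adding the same inequality with the two clusters exchanged gives $2B\le D_1+D_3$. Since $\alpha,\beta\le1$, we have $D_3\le D_1$, and so $B\le D_1$. Consequently

$$
(1+\theta)B=(1-\theta)B+2\theta B\le D_1+\theta D_3,
$$

and

$$
I_{\ell m}-J_{\ell m}\le\rho^{-2}D_1+(\rho^{-2}-\rho^3)\,\theta D_3\le\eta(\varepsilon)\Bigl(\frac{C_{\ell m}}{C_\ell}\sigma_\ell^3+\frac{C_{\ell m}}{C_m}\sigma_m^3\Bigr).
$$

Insert this into (10). Because $\sum_{m\ne\ell}C_{\ell m}=C_\ell$, the total is at most $\eta(\varepsilon)\sum_\ell\sigma_\ell^3$. The converse is the odd path of Section 5. ∎

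### A.5 Rational Envelope: Proof of Proposition 2

If $N=0$, then $\sigma=U=\Phi+\pi=1$ and all claims hold. Assume $N>0$.

Let $Z=\sum_{i,j\in A}W_{ij}=\operatorname{vol}A-\operatorname{cut}A$, so that $\mathbb EZ=N$. By (2), for every edge $ij$,

$$
\mathbb E\bigl[\mathbf 1_{\{i,j\in A\}}\operatorname{vol}A\bigr]\le p_{ij}\,(M+d_iq_i+d_jq_j).
$$

Summing gives $\mathbb E[Z\operatorname{vol}A]\le NM+\Gamma$. By Cauchy–Schwarz,

$$
1-\Phi-\pi=\mathbb E\Bigl[\frac Z{\operatorname{vol}A}\,;\ A\ne\emptyset\Bigr]\ge\frac{N^2}{\mathbb E[Z\operatorname{vol}A]}\ge1-U .
$$

If $A$ is deterministic, then $\Gamma=0$ and $U=\sigma=\varphi(A)$.

For the upper bounds, put $u_i=d_ip_i$ and $b=Wp$. The condition $p_{ij}\le p_ip_j$ gives

$$
\Gamma\le2\sum_iu_iq_ib_i,\qquad\sum_iq_ib_i\le C .
$$

Hence

$$
U-\sigma=\frac{N\Gamma}{M(NM+\Gamma)}\le\frac\Gamma{M^2}\le\frac{2\max_iu_i}M\,\sigma .
$$

For the remaining bound it suffices to show $\Gamma\le MC$, since then $NM+\Gamma\le M^2$ and $U\le1-(1-\sigma)^2$. This follows once we prove

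$$
\sum_i(2u_i-M)\,q_ib_i\le0.\tag{11}
$$

Inequality (11) is clear if every $u_i\le M/2$. Otherwise, say $u_1>M/2$. Each $j\ne1$ then has $2u_j-M\le-(2u_1-M)$, so it is enough to show $\sum_{j\ne1}q_jb_j\ge q_1b_1$.

Since $W_{1j}\le d_j$, we have $b_1\le M-u_1<u_1$. Therefore

$$
\sum_{j\ne1}q_jb_j\ge p_1\sum_jW_{1j}q_j=u_1-p_1b_1\ge q_1b_1 .
$$

This proves (11). ∎
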